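\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\w}{\mathbf w}
\newcommand{\wt}{\tilde{\mathbf w}}
\newcommand{\wh}{\hat{\mathbf w}}
\newcommand{\x}{\mathbf x}
\newcommand{\g}{\mathbf g}
\newcommand{\z}{\mathbf z}
\newcommand{\Ls}{\mathscr L}
\newcommand{\Rg}{\mathscr R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
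\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Much Can Negative Regularization Gain?\\
The exact limit of convex estimation in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vilucchio, Dandi, Pirio Rossignol, Gerbelot and Krzakala extended the sharp asymptotics of Gaussian generalized linear models to non-convex objectives, with negative ridge regularization as a motivating example. We ask what this departure from convexity gains statistically. We first determine the smallest estimation error of a convex loss combined with an arbitrary convex regularizer, separable or not, for a uniformly random teacher and without log-concavity of the channel. The answer is a projection onto monotone score functions, in which convexity of the regularizer contributes a single linear inequality. We then evaluate it when a fraction $\delta$ of the labels is exact and the others are independent Gaussians of variance $\Sigma>1$. We show that (i) consistent convex estimation requires $n/d\asymp\delta^{-4\Sigma/(\Sigma+1)}$, and well below this scale no convex estimator improves on a weighted average of the covariates; (ii) a convex loss with a negative ridge penalty recovers the teacher exactly from $n/d\asymp\delta^{-2}$; and (iii) no convex loss with a ridge penalty of either sign improves on $\delta^{-2}$. Negative regularization can thus reduce $n/d$ almost to its square root, even with isotropic covariates.
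\end{abstract}

\section{Introduction}

Exact high-dimensional asymptotics are increasingly available for non-convex estimators. To know what non-convexity buys, one also needs to know how well convex estimators can do. In the contamination models that motivate non-convex methods, this benchmark has been missing.

We observe $n$ pairs $(\x_\mu,y_\mu)\in\R^d\times\R$, where $\x_\mu$ is standard Gaussian and $y_\mu$ depends on $\x_\mu$ through its projection on a teacher $\wt$. The estimator $\wh$ minimizes
\begin{equation}\label{eq:risk}
\mathcal A_d(\w)=\frac1d\Big[\sum_{\mu=1}^n\Ls\Big(y_\mu,\frac{\x_\mu^\top\w}{\sqrt d}\Big)+\frac\lambda2\|\w\|_2^2+\Rg_d(\w)\Big].
\end{equation}
Its \emph{error} is $\|\wh-\wt\|_2^2/d$. It is \emph{consistent} if the error tends to zero in probability as $n,d\to\infty$ with $n/d\to\alpha$. We call it \emph{convex} if $\Ls(y,\cdot)$ and $\Rg_d$ are convex and $\lambda\ge0$.

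The smallest step outside this class is to keep a convex loss and take $\lambda<0$. Vilucchio et al.\ \cite{VDPGK} list the optimality of negative regularization among the applications of their replica formula. They describe the minimum of the risk on spheres, and a local minimizer that survives for moderately negative $\lambda$, using the Huber loss under label contamination as their example. Their analysis leaves open whether a negative penalty does anything that a better convex loss, a better convex regularizer, or a rescaling could not.

We answer this question in two steps. The first is an exact formula for the best error of a convex estimator. The second evaluates the formula in the contamination model of \cite{VDPGK} and compares it with negative regularization. With a fraction $\delta$ of exact labels and outliers of variance $\Sigma>1$, the thresholds are as follows, up to constants depending on $\Sigma$.
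\begin{center}
\begin{tabular}{lc}
\toprule
Estimators & Smallest $\alpha$ allowing consistency\\
\midrule
Convex loss, any convex regularizer & $\delta^{-4\Sigma/(\Sigma+1)}$\\
Convex loss, ridge penalty of either sign & $\delta^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
The first exponent equals $10/3$ at $\Sigma=5$ and tends to $4$ as $\Sigma\to\infty$. The separation persists under small label noise. Our proofs use Gordon's inequality, and rely neither on replica symmetry nor on the main theorem of \cite{VDPGK}.

\subsection{Further related works}

\paragraph{Optimal convex estimation ---}
Optimal losses in the proportional regime were derived in \cite{BBEY,AG,TPT}. The bounds there are of Fisher information type, and convex losses attain them under conditions such as log-concavity. Celentano and Montanari \cite{CM} proved barriers for convex penalties with the square loss; see \cite{TYR} for rotationally invariant designs. For linear regression with additive noise in fixed dimension, Feng, Kao, Xu and Samworth \cite{FKXS} showed that the best convex loss comes from a monotone projection of the score. We borrow this idea. To our knowledge, the exact optimum for general channels in the proportional regime, and the additional constraint imposed by the regularizer, are new.

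\paragraph{Negative regularization ---}
For the square loss, the optimal ridge parameter can be negative when the covariates are anisotropic \cite{KLS,WX,TB}; see also \cite{Zhao}. Our covariates are isotropic, and our benchmark is the whole convex class. That outliers bias the norm of standard convex estimators was observed in \cite{VTEK}. Recent analyses of non-convex risks include \cite{MS,LAP}.

\paragraph{Regression with few inliers ---}
When the \emph{additive noise} is independent of the covariates, convex losses succeed with $\alpha$ of order $\delta^{-2}$ \cite{GL,DNS}. Compton and Schramm \cite{CS} prove a barrier at that scale for convex M-estimation in planted regression. Here the outlying \emph{labels} are independent of the covariates, and the convex threshold is polynomially larger. Minimizing an $\ell_1$ loss on a sphere is known to tolerate quadratically many outliers in subspace recovery \cite{DPCP}. Parts 2 and 3 of Theorem~\ref{thm:neg} adapt that idea, with the geometric step sizes of \cite{Goffin}.

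\paragraph{Notation:}
On both $\R^d$ and $\R^n$ we write $\ip{\mathbf u}{\mathbf v}=\mathbf u^\top\mathbf v/d$ and $|\mathbf u|^2=\ip{\mathbf u}{\mathbf u}$. The Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. ``With high probability'' means with probability tending to one as $d\to\infty$, all other parameters being fixed.

\section{Statement of Main Result}

\begin{assumption}[Data]\label{ass:data}
We have $n/d\to\alpha\in(0,\infty)$. The teacher is uniform on $\{|\wt|=1\}$. Given $\wt$, the samples are independent, with $\x_\mu\sim\mathcal N(0,I_d)$ and $y_\mu\sim P_{\rm out}(\cdot\mid\x_\mu^\top\wt/\sqrt d)$. Let $S\sim\mathcal N(0,1)$ and $Y\sim P_{\rm out}(\cdot\mid S)$, and let $H\sim\mathcal N(0,1)$ be independent of both. We assume that $T=\E[S\mid Y]$ is not almost surely zero.
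\end{assumption}

\begin{assumption}[Loss]\label{ass:loss}
The loss is measurable, convex in its second argument, and does not depend on $d$. Its subgradients satisfy $|\partial_z\Ls(y,z)|\le B(y)+C|z|$, where $\E B(Y)^2<\infty$.
\end{assumption}

\begin{assumption}[Regularizer]\label{ass:reg}
The parameter $\lambda\ge0$ is fixed, and $\Rg_d:\R^d\to\R\cup\{\infty\}$ is any deterministic sequence of proper lower semicontinuous convex functions. If $\lambda=0$, we require that the loss does not interpolate:
\begin{equation}\label{eq:nonint}
\alpha\,\E\operatorname{dist}\big(mS+\sigma H,\argmin\Ls(Y,\cdot)\big)^2>\sigma^2\qquad\text{for all }m\in\R,\ \sigma\ge0 .
\end{equation}
\end{assumption}

Some condition like \eqref{eq:nonint} is needed, since the teacher minimizes the zero objective. It holds for the square, absolute and Huber losses whenever $\alpha\ge1$ and $Y$ is not a multiple of $S$.

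\begin{definition}[Monotone scores]
For $\nu>0$, let $\cC_\nu$ be the closed convex cone of square-integrable variables $\psi=\psi(Y,S+\nu H)$ that are non-increasing in their second argument. Set
\begin{align}
j(\nu)&=\sup\big\{\E[\psi\,(\nu S-H)]:\ \psi\in\cC_\nu,\ \|\psi\|\le1,\ \E[\psi S]\ge0\big\},\label{eq:j}\\
e(\alpha)&=\inf\Big\{\frac{\nu^2}{1+\nu^2}:\ \nu>0,\ \sqrt\alpha\,j(\nu)\ge1\Big\}.
\end{align}
We write $j^\circ(\nu)$ for the supremum in \eqref{eq:j} without the constraint $\E[\psi S]\ge0$.
\end{definition}

The function $e$ is non-increasing, so its one-sided limits $e(\alpha^+)\le e(\alpha^-)$ agree outside a countable set. The choice $\psi=T/\|T\|$ gives
\begin{equation}\label{eq:avg}
e(\alpha)\le\frac1{1+\alpha\|T\|^2}.
\end{equation}
The right side is the error of the best multiple of the weighted average $\sum_\mu T(y_\mu)\x_\mu$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:data}, the following hold for every $\eta>0$.
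\begin{enumerate}
\item For every loss and regularizer satisfying Assumptions~\ref{ass:loss} and~\ref{ass:reg}, with high probability every minimizer of \eqref{eq:risk} has error at least $e(\alpha^+)-\eta$.
\item There are a loss satisfying Assumption~\ref{ass:loss} and a value $\lambda>0$ such that, with $\Rg_d=0$, the minimizer has error at most $e(\alpha^-)+\eta$ with high probability.
\end{enumerate}
\end{theorem}

The convex class is closed under multiplication of $\wh$ by a non-zero constant, so rescaling does not evade the bound. Procedures whose loss or regularizer depends on the data are outside its scope.

\section{Applications of the Main Result}

Let $\xi,\xi'$ be standard Gaussians, independent of each other and of $S$, and consider the channel
\begin{equation}\label{eq:model}
Y=\sqrt\Delta\,\xi'+\begin{cases}S&\text{with probability }\delta,\\ \sqrt\Sigma\,\xi&\text{with probability }1-\delta,\end{cases}
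\qquad \Sigma>1,\quad\Delta\ge0,\quad0<\delta\le\tfrac12 .
\end{equation}
This is the contamination model of \cite{VDPGK}, with outlier fraction $1-\delta$ and outlier variance $\Sigma+\Delta$. Put
\[
\beta=\frac{4\Sigma}{\Sigma+1},\qquad I=\frac{\Sigma^2}{(2\Sigma-1)^{3/2}} .
\]

\subsection{Convex Estimation under Contamination}

\begin{theorem}\label{thm:cvx}
For the channel \eqref{eq:model}, there are $c,C>0$ depending only on $\Sigma$ such that:
\begin{enumerate}
\item If $\alpha\le c\delta^{-\beta}$, then $e(\alpha^+)\ge c/(1+\alpha\delta^2)$ for every $\Delta\ge0$.
\item If $\Delta=0$, $\delta\to0$ and $\alpha=o(\delta^{-\beta})$, then $e(\alpha^\pm)=(1+o(1))/(1+I\alpha\delta^2)$. This is asymptotically the error \eqref{eq:avg} of the weighted average.
\item If $\Delta=0$ and $\alpha\ge C\delta^{-\beta}$, then some convex loss with a positive ridge penalty is consistent.
\end{enumerate}
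\end{theorem}

The obstruction is the inequality $\E[\psi S]\ge0$. Any curvature of the loss lets the outliers pull the estimate towards the origin, and a convex regularizer cannot push it back. The loss must then compensate with a large linear term, which adds noise. A negative ridge penalty supplies the same outward force without noise.

\subsection{The Gain from Negative Regularization}

\begin{theorem}\label{thm:neg}
There is an absolute constant $C$ such that, for the channel \eqref{eq:model} and $\alpha\ge C\delta^{-2}$, the following hold with high probability.
\begin{enumerate}
\item Take $\Rg_d=0$, the convex loss $\Ls(y,z)=|y-z|+z^2+2e^{-z^2/2}$, and
\[
\lambda=-\alpha\Big[2-\frac1{\sqrt2}+\frac{(1-\delta)\sqrt{2/\pi}}{\sqrt{1+\Sigma+\Delta}}\Big].
\]
Then \eqref{eq:risk} attains its minimum on $\R^d$, and every global minimizer has error at most $C\Delta/(\alpha\delta^2)$. In particular, $\wh=\wt$ when $\Delta=0$.
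\item The same bound holds for the loss $|y-z|$ minimized on the sphere $|\w|=1$.
\item If $\Delta=0$, projected subgradient descent for the problem in part 2 has error at most $3(1-\delta^2/256)^t$ after $t$ steps, from any starting point on the sphere with $\ip{\w^0}{\wt}\ge-1/2$.
\end{enumerate}
\end{theorem}

Throughout the window $C\delta^{-2}\le\alpha\le c\delta^{-\beta}$, the error with a negative penalty is therefore $O(\Delta)$ times the best convex error. The left end of this window cannot be improved.

\begin{theorem}\label{thm:limit}
For the channel \eqref{eq:model}, there is $c=c(\Sigma)>0$ with the following property. Let $\alpha\le c\delta^{-2}$ and $\Rg_d=0$, and let $\Ls$ satisfy Assumption~\ref{ass:loss}, with $\Ls(Y,\cdot)$ not almost surely constant. Then there is $\eta>0$ such that, with high probability, no $\w$ with $|\w-\wt|\le\eta$ is a stationary point of \eqref{eq:risk} for any $\lambda\in\R$.
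\end{theorem}

By Lagrange multipliers, this also covers local minimizers on the spherical shells used in \cite{VDPGK}. It is a statement about consistency; we do not determine the optimal error with a negative penalty.

\section{Outline of Proof}

Subtracting $\Ls(y,0)$, we may assume $\Ls(y,0)=0$. Gaussian comparison replaces the empirical loss by
\begin{equation}\label{eq:ell}
\ell(m,\sigma,\tau)=\min\big\{\alpha\,\E\Ls(Y,Z):\ \sqrt\alpha\,\|Z-mS-\sigma H\|\le\tau\big\},\qquad\tau\ge0,
\end{equation}
where $Z$ ranges over square-integrable functions of $(S,Y,H)$. Here $m$ is the overlap with the teacher, $\sigma$ is the norm of the orthogonal part, and $\tau$ is the overlap with an auxiliary Gaussian vector. For $\zeta\ge0$ define
\[
\mathcal E_\zeta(m,\tau)=\ell\big(m,\sqrt{\tau^2+\zeta^2},\tau\big)+\frac\lambda2(m^2+\tau^2).
\]
Call $(m,Q)$ \emph{admissible} if $Q=m^2+\tau^2+\zeta^2$ for some $\tau,\zeta\ge0$ such that $(m,\tau)$ minimizes $\mathcal E_\zeta$ on the half-disc
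\begin{equation}\label{eq:disc}
\{(m',\tau'):\ m'^2+\tau'^2\le m^2+\tau^2,\ \tau'\ge0\}.
\end{equation}
This notion does not involve $\Rg_d$. The first step shows that every convex regularizer acts like a norm constraint together with independent noise of size $\zeta$.

\begin{proposition}\label{prop:reduce}
Under Assumptions~\ref{ass:data}--\ref{ass:reg}, let $\mathcal D\subset\R\times[0,9]$ be closed and contain no admissible pair. With high probability, no minimizer of \eqref{eq:risk} satisfies $(\ip{\wh}{\wt},|\wh|^2)\in\mathcal D$.
\end{proposition}

The proof uses two operations that cannot increase the regularizer. One rotates the teacher into the auxiliary Gaussian vector. The other averages solutions of independent problems. The second step reads off a monotone score from the optimality conditions on the half-disc.

\begin{proposition}\label{prop:scalar}
Under Assumptions~\ref{ass:data}--\ref{ass:reg}, every admissible pair satisfies $m^2\le(1-e(\alpha^+))Q$.
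\end{proposition}

The last step turns the optimal score back into a convex loss.

\begin{proposition}\label{prop:attain}
If $\sqrt\alpha\,j(\nu)>1$, there are a loss satisfying Assumption~\ref{ass:loss} and $\lambda>0$ for which, with $\Rg_d=0$, the error converges in probability to $\nu^2/(1+\nu^2)$.
\end{proposition}

\section{Preliminaries}

\subsection{The Scalar Problem}

The map $Z\mapsto\E\Ls(Y,Z)$ is convex and Lipschitz on bounded subsets of $L^2$. Hence the minimum in \eqref{eq:ell} is attained, and $\ell$ is convex and Lipschitz on bounded sets. It is non-increasing in $\tau$. It is even in $\sigma$, and so non-decreasing in $\sigma\ge0$.

\begin{lemma}[Subgradients]\label{lem:sub}
Let $\tau>0$, put $\omega=mS+\sigma H$, and let $Z$ attain \eqref{eq:ell}. Every subgradient of $\ell$ at $(m,\sigma,\tau)$ equals
\[
-\big(\alpha\E[\psi S],\ \alpha\E[\psi H],\ \sqrt\alpha\,\|\psi\|\big)
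\]
for some $\psi\in L^2$ with $-\psi\in\partial_z\Ls(Y,Z)$ and $\sqrt\alpha\,\E[\psi(Z-\omega)]=\tau\|\psi\|$. If $m,\sigma>0$, then $\psi\in\cC_{\sigma/m}$ and $\E[\psi H]\le0$.
\end{lemma}

\begin{proof}
Regard the right side of \eqref{eq:ell} as a continuous convex function $\Psi(\omega,\tau)$ of $\omega\in L^2$ and $\tau$. By the chain rule, each subgradient of $\ell$ comes from a subgradient $(-\alpha\psi,-\kappa)$ of $\Psi$. Put $E=Z-\omega$. For all $Z',E'$ and $\tau'\ge\sqrt\alpha\|E'\|$,
\[
\alpha\E\Ls(Y,Z')\ge\Psi(Z'-E',\tau')\ge\alpha\E\Ls(Y,Z)-\alpha\E[\psi(Z'-Z)]+\alpha\E[\psi(E'-E)]-\kappa(\tau'-\tau).
\]
Taking $(E',\tau')=(E,\tau)$ gives $-\psi\in\partial_z\Ls(Y,Z)$ almost surely. Taking $Z'=Z$ shows that $(E,\tau)$ maximizes $\alpha\E[\psi E']-\kappa\tau'$ on a cone, so the maximum is zero. Thus $\sqrt\alpha\|\psi\|\le\kappa$ and
\[
\kappa\tau=\alpha\E[\psi E]\le\sqrt\alpha\|\psi\|\tau\le\kappa\tau .
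\]
Hence $\kappa=\sqrt\alpha\|\psi\|$. If $\psi\ne0$, equality in Cauchy--Schwarz gives $Z=\omega+V\psi$ with $V=\tau/\kappa$. Then $Z$ is the proximal map of $V\Ls(Y,\cdot)$ at $\omega$. This map is $1$-Lipschitz, so $\psi$ is a function of $(Y,\omega)$ that is non-increasing in $\omega$. The last two claims follow.
\end{proof}

\subsection{Gaussian Comparison}

\begin{theorem}[Gaussian min-max theorem \cite{Gordon,TOH,MM}]\label{thm:gmt}
Let $\cX\subset\R^k$ and $\mathcal U\subset\R^n$ be compact, $\Pi:\R^k\to\R^d$ linear, and $\chi$ continuous. Let $\mathbf G\in\R^{n\times d}$, $\g\in\R^d$ and $\mathbf h\in\R^n$ have independent standard Gaussian entries, and set
\[
V_1=\min_{x\in\cX}\max_{u\in\mathcal U}\big[u^\top\mathbf G\Pi x+\chi(x,u)\big],\qquad
V_2=\min_{x\in\cX}\max_{u\in\mathcal U}\big[\|\Pi x\|_2\mathbf h^\top u-\|u\|_2\g^\top\Pi x+\chi(x,u)\big].
\]
Then $\Pr[V_1<c]\le2\Pr[V_2\le c]$ for every $c$. If both sets are convex and $\chi$ is convex-concave, then also $\Pr[V_1>c]\le2\Pr[V_2\ge c]$.
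\end{theorem}

Let $\mathbf X$ be the data matrix and $\cL(\w)=d^{-1}\sum_\mu\Ls(y_\mu,\x_\mu^\top\w/\sqrt d)$. Write $m(\w)=\ip{\w}{\wt}$, $\w_\perp=\w-m(\w)\wt$ and $\sigma(\w)=|\w_\perp|$.

\begin{lemma}[Comparison]\label{lem:comp}
Extend $\ell$ to $\tau<0$ by $\ell(m,\sigma,\tau)=\ell(m,\sigma,0)+K|\tau|$, for a large enough constant $K$. Let $\lambda\ge0$, and let $\cX$ be a compact set of pairs $(\w,r)\in\R^d\times\R$ with $|\w|\le3$, which may depend on $\wt$. With $\g\sim\mathcal N(0,I_d)$ independent of $\wt$, put
\[
\mathsf P(\cX)=\min_{\cX}\Big[\cL(\w)+\frac\lambda2|\w|^2+r\Big],\qquad
\mathsf A(\cX)=\min_{\cX}\Big[\ell\big(m(\w),\sigma(\w),\ip{\w}{\g}\big)+\frac\lambda2|\w|^2+r\Big].
\]
For all $c\in\R$ and $\epsilon>0$, we have $\Pr[\mathsf P<c-\epsilon]\le2\Pr[\mathsf A\le c]+o(1)$. If $\cX$ is convex, then also $\Pr[\mathsf P>c+\epsilon]\le2\Pr[\mathsf A\ge c]+o(1)$.
\end{lemma}

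\begin{proof}
Condition on $\wt$, on $\mathbf s=\mathbf X\wt/\sqrt d$ and on the labels. Then $\mathbf X\w/\sqrt d=m(\w)\mathbf s+\mathbf G\w_\perp/\sqrt d$ for an independent Gaussian matrix $\mathbf G$. Let $L(\z)=d^{-1}\sum_\mu\Ls(y_\mu,z_\mu)$, and let $\mathcal B\subset\R^n$ be a ball of large constant radius for $|\cdot|$. With high probability $\mathcal B$ contains $\mathbf X\w/\sqrt d$ for all $|\w|\le3$, and $L$ is $K$-Lipschitz on $\mathcal B$. In that case
\[
\cL(\w)=\min_{\z\in\mathcal B}\max_{|\mathbf u|\le K}\Big[L(\z)+\ip{\mathbf u}{m(\w)\mathbf s+\mathbf G\w_\perp/\sqrt d-\z}\Big].
\]
Apply Theorem~\ref{thm:gmt} with $x=(\w,r,\z)$. In the auxiliary problem, $\cL(\w)$ becomes
\[
\min_{\z\in\mathcal B}\big[L(\z)+K(|\z-\boldsymbol\omega|-\tau)_+\big]=\min_{|\z-\boldsymbol\omega|\le\tau_+}L(\z)+K\tau_- ,
\]
where $\boldsymbol\omega=m(\w)\mathbf s+\sigma(\w)\mathbf h$, and $\tau=\ip{\w_\perp}{\g}=\ip{\w}{\g}+o(1)$ uniformly in $\w$.

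It remains to show that this expression tends to $\ell(m,\sigma,\tau)$ in probability, uniformly on bounded sets. By equi-Lipschitz continuity it suffices to treat a fixed triple with $\tau>0$. Let $\z^*$ and $\boldsymbol\psi$ be the samplewise copies of $Z$ and $\psi$ from Lemma~\ref{lem:sub}. By the law of large numbers, $\z^*$ is feasible up to $o(1)$ and $L(\z^*)\to\ell$. Every feasible $\z$ satisfies
\[
L(\z)\ge L(\z^*)+\ip{\boldsymbol\psi}{\z^*-\boldsymbol\omega}-\tau|\boldsymbol\psi|=\ell+o(1).\qedhere
\]
\end{proof}

\section{Proofs for the Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
It suffices to show that every subsequence has a further subsequence along which the claim holds. We may assume that the domain of $\Rg_d$ meets the ball $|\w|\le3$, and that the minimum of $\Rg_d$ on this ball is zero. With high probability, $|\cL(\w)|+\lambda|\w|^2/2\le M/2$ on the ball, for a constant $M$. A minimizer $\wh$ in the ball then yields a pair $(\wh,\Rg_d(\wh)/d)$ attaining $\mathsf P(\cX_d)$, where
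\[
\cX_d=\{(\w,r):\ |\w|\le3,\ \Rg_d(\w)/d\le r\le M\}
\]
is deterministic, compact and convex.

\emph{Step 1: a deterministic limit set.} Write $\wt=\g_0/|\g_0|$ with $\g_0$ standard Gaussian, and define
\[
\cK_d=\big\{(\ip{\w}{\g_0},\ip{\w}{\g},|\w|^2,r):\ (\w,r)\in\cX_d\big\}\subset\R^4 .
\]
With high probability $\cK_d$ lies in a fixed box, so along a subsequence it converges in law for the Hausdorff metric. Its distance to any fixed compact set is a $3/\sqrt d$-Lipschitz function of $(\g_0,\g)\in\R^{2d}$, and hence has vanishing variance. Applying this to a countable dense family of compact sets shows that the limit is a deterministic set $\cK$.

Since $\g_0,\g$ are asymptotically orthonormal, all $(m,\tau,Q,r)\in\cK$ satisfy $m^2+\tau^2\le Q$. The law of $(\g_0,\g)$ is invariant under $2\times2$ orthogonal transformations, so $\cK$ is invariant under rotations and reflections of $(m,\tau)$.

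\emph{Step 2: averaging independent copies.} Fix $(m,\tau,Q,r)\in\cK$ and put $\zeta^2=Q-m^2-\tau^2$. We claim that
\begin{equation}\label{eq:shrink}
m'^2+\tau'^2\le m^2+\tau^2\quad\Longrightarrow\quad(m',\tau',Q',r)\in\cK\ \text{ for some }Q'\le m'^2+\tau'^2+\zeta^2 .
\end{equation}
By Step 1 we may assume $(m',\tau')=a(m,\tau)$ with $a\in[0,1]$. Take independent copies $(\g_0^i,\g^i)$ for $0\le i\le k$. For each $i$, choose $(\w^i,r^i)\in\cX_d$ measurably in terms of the $i$th copy, so that its four parameters converge in probability to $(m,\tau,Q,r)$. Write
\[
\w^i=m\g_0^i+\tau\g^i+\mathbf e^i .
\]
Then $|\mathbf e^i|\to\zeta$. Moreover, $\mathbf e^i$ is asymptotically orthogonal to all $2k+2$ Gaussian vectors: to its own pair by construction, and to the others by independence.

Form the convex combination $(\w,\bar r)\in\cX_d$ with weight $a$ on $i=0$ and weight $(1-a)/k$ on each $i\ge1$. Its overlaps with $\g_0^0$ and $\g^0$ tend to $am$ and $a\tau$, while $\bar r\to r$ and
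\[
|\w|^2\le(a^2+1/k)(m^2+\tau^2)+\zeta^2+o(1).
\]
Letting $d\to\infty$ and then $k\to\infty$ proves \eqref{eq:shrink}, because $\cK$ is compact.

\emph{Step 3: comparison.} On $\cK$ consider the continuous function
\[
F(m,\tau,Q,r)=\ell\big(m,\sqrt{Q-m^2},\tau\big)+\lambda Q/2+r .
\]
A minimizer has $\tau\ge0$, by reflection, and its value is $\mathcal E_\zeta(m,\tau)+\lambda\zeta^2/2+r$. By \eqref{eq:shrink} and monotonicity in $\sigma$, this value is at most $\mathcal E_\zeta(m',\tau')+\lambda\zeta^2/2+r$ for every point of the half-disc \eqref{eq:disc}. So $(m,Q)$ is admissible.

The minimum of $F$ over the points of $\cK$ with $(m,Q)\in\mathcal D$ therefore exceeds $v=\min_\cK F$ by more than $6\epsilon$, for some $\epsilon>0$. Let $\cX_d'$ be the part of $\cX_d$ where $(m(\w),|\w|^2)\in\mathcal D$. By Step 1, with high probability $\mathsf A(\cX_d)<v+\epsilon$ and $\mathsf A(\cX_d')>v+5\epsilon$. Lemma~\ref{lem:comp} gives $\mathsf P(\cX_d)\le v+2\epsilon$ and $\mathsf P(\cX_d')\ge v+4\epsilon$ with high probability, which proves the claim.
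\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
The case $m=0$ is trivial. Replacing $\Ls(y,z)$ by $\Ls(y,-z)$ if necessary, assume $m>0$. Put $\sigma=\sqrt{\tau^2+\zeta^2}$. To avoid the boundary $\tau=0$, let $(m_k,\tau_k)$ minimize
\[
\mathcal E_\zeta(m',\tau')+(m'-m)^2+(\tau'-\tau)^2
\]
over the part of the half-disc where $\tau'\ge1/k$. On the whole half-disc this function has the unique minimizer $(m,\tau)$, so $(m_k,\tau_k)\to(m,\tau)$. Put $\sigma_k=\sqrt{\tau_k^2+\zeta^2}$ and $\nu_k=\sigma_k/m_k\to\sigma/m$.

For large $k$ the constraint set has non-empty interior. The Karush--Kuhn--Tucker conditions and Lemma~\ref{lem:sub} give $\psi_k\in\cC_{\nu_k}$ and $\lambda_k\ge\lambda$ such that
\begin{equation}\label{eq:kkt}
\alpha\E[\psi_kS]=\lambda_km_k+o(1),\qquad
\sqrt\alpha\|\psi_k\|\le-\frac{\tau_k}{\sigma_k}\,\alpha\E[\psi_kH]+\lambda_k\tau_k+o(1).
\end{equation}
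Here $\lambda_k-\lambda$ is the multiplier of the disc, and the multiplier of $\tau'\ge1/k$ accounts for the inequality. Since $\tau_k\le\sigma_k$ and $\E[\psi_kH]\le0$, we obtain
\begin{equation}\label{eq:score}
\E[\psi_kS]\ge-o(1),\qquad\|\psi_k\|\le\sqrt\alpha\,\E[\psi_k(\nu_kS-H)]+o(1).
\end{equation}

Next, $\|\psi_k\|$ is bounded away from zero. For $\lambda>0$ this follows from the first equation in \eqref{eq:kkt}. For $\lambda=0$, suppose $\|\psi_k\|\to0$ along a subsequence. The corresponding optimizers $Z_k$ of \eqref{eq:ell} are bounded in $L^2$. Hence, for every $Z'\in L^2$,
\[
\alpha\E\Ls(Y,Z')\ge\ell(m_k,\sigma_k,\tau_k)-\alpha\E[\psi_k(Z'-Z_k)]\longrightarrow\ell(m,\sigma,\tau).
\]
An optimizer $Z$ at $(m,\sigma,\tau)$ then lies in $\argmin\Ls(Y,\cdot)$ almost surely. As $\tau\le\sigma$, this contradicts \eqref{eq:nonint}.

Finally, $T\in\cC_{\nu_k}$ and $\E[TS]>0$. Adding a vanishing multiple of $T$ to $\psi_k$ therefore makes $\E[\psi_kS]\ge0$ and preserves \eqref{eq:score}. So $\sqrt\alpha\,j(\nu_k)\ge1-o(1)$. For every $\alpha'>\alpha$ we get $\nu_k^2/(1+\nu_k^2)\ge e(\alpha')$ for large $k$, and hence $\sigma^2/Q\ge e(\alpha^+)$.
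\end{proof}

\section{Proofs for the Upper Bound}

\begin{lemma}[Certificate]\label{lem:cert}
Let $\Ls$ satisfy Assumption~\ref{ass:loss}. Let $m>0$ and $\sigma,V\ge0$, with $m^2+\sigma^2\le1$. Suppose that $\psi\in L^2$ and $Z=mS+\sigma H+V\psi$ satisfy
\[
-\psi\in\partial_z\Ls(Y,Z),\qquad V\sqrt\alpha\|\psi\|=\sigma,\qquad\E[\psi S]>0,\qquad\sqrt\alpha\,\E\Big[\psi\Big(\frac\sigma mS-H\Big)\Big]\ge\|\psi\|,
\]
with equality in the last condition if $\sigma>0$. For $\lambda=\alpha\E[\psi S]/m$ and $\Rg_d=0$, the error converges in probability to $(1-m)^2+\sigma^2$.
\end{lemma}

\begin{proof}
The variable $Z$ is feasible for $\ell(m,\sigma,\sigma)$. The subgradient inequality and Cauchy--Schwarz give, for all $m'\in\R$ and $\sigma'\ge0$,
\[
\ell(m',\sigma',\sigma')\ge\ell(m,\sigma,\sigma)-\lambda m(m'-m)-\big(\alpha\E[\psi H]+\sqrt\alpha\|\psi\|\big)(\sigma'-\sigma).
\]
By hypothesis the last term, with its sign, is at least $-\lambda\sigma(\sigma'-\sigma)$. Hence
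\[
\mathcal E_0(m',\sigma')\ge\mathcal E_0(m,\sigma)+\tfrac\lambda2\big[(m'-m)^2+(\sigma'-\sigma)^2\big].
\]
Since $\ip{\w}{\g}\le\sigma(\w)+o(1)$ on the ball $|\w|\le3$, the auxiliary objective of Lemma~\ref{lem:comp} at $(\w,0)$ is at least $\mathcal E_0(m(\w),\sigma(\w))-o(1)$. At $\w=m\wt+\sigma\g$ it tends to $\mathcal E_0(m,\sigma)$.

Apply Lemma~\ref{lem:comp} to the ball, and to the part of it where $(m(\w),\sigma(\w))$ is at distance at least $\epsilon$ from $(m,\sigma)$. It follows that the parameters of the minimizer on the ball tend to $(m,\sigma)$. That minimizer is interior, so by strong convexity it is the unique global minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Put $m=1/(1+\nu^2)$, $\sigma=m\nu$ and $\omega=mS+\sigma H$, so that $S-\omega=\sigma(\nu S-H)$. Let $\psi^*$ be the projection of $S-\omega$ onto the cone $\{\psi\in\cC_\nu:\E[\psi S]\ge0\}$. Then
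\[
\E[\psi^*(S-\omega)]=\|\psi^*\|^2=\sigma^2j(\nu)^2 .
\]

\emph{Step 1: $\psi^*$ is $1$-Lipschitz in $\omega$.} Let $f(y,\omega)=\E[S\mid Y=y,\omega]$. As a posterior mean under Gaussian noise, it is continuous and non-decreasing in $\omega$. The linear constraint holds strictly at $T$, so it has a multiplier $\vartheta\ge0$, and $\psi^*$ is the projection of $h=(1+\vartheta)f-\omega$ onto $\cC_\nu$. For almost every $y$, the function $\psi^*(y,\cdot)$ is thus the decreasing regression of $h(y,\cdot)$ under the conditional law of $\omega$. This law has a positive continuous density.

Fix such a $y$ and drop it from the notation. We use the standard fact that, for each $c$, the set $\{\psi^*>c\}$ maximizes the integral of $h-c$ among left half-lines \cite{RWD}. If its endpoint $t_c$ is finite, then $h(t_c)=c$. Suppose $\psi^*(u_1)>c'>c>\psi^*(u_2)$. Then $u_1\le t_{c'}\le t_c\le u_2$. Because $h(t)+t$ is non-decreasing,
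\[
c'-c=h(t_{c'})-h(t_c)\le t_c-t_{c'}\le u_2-u_1 .
\]
This proves the Lipschitz bound.

\emph{Step 2: the loss.} For small $\epsilon>0$ put $\psi_1=\psi^*+\epsilon T$ and $a=\sigma^2/(\alpha\E[\psi_1(S-\omega)])$. As $\epsilon\to0$, both $a$ and $\alpha\|a\psi_1\|^2/\sigma^2$ tend to $1/(\alpha j(\nu)^2)<1$. Fix $\epsilon$ so that both lie in $(0,1)$, and choose a constant $b$ such that $\psi=a\psi_1+b$ has $\alpha\|\psi\|^2=\sigma^2$. Since $S$ and $\omega$ are centered,
\[
\alpha\E[\psi(S-\omega)]=\sigma^2,\qquad\E[\psi S]>0 .
\]
The map $\omega\mapsto\omega+\psi(y,\omega)$ has slopes in $[1-a,1]$. Let $\Omega_y$ be its inverse, and define
\[
\Ls(y,z)=\int_0^z\big(\Omega_y(t)-t\big)\,dt .
\]
Its derivative in $z$ is non-decreasing and $a/(1-a)$-Lipschitz, and equals $-\psi$ at $Z=\omega+\psi$. Since $\psi,Z\in L^2$, Assumption~\ref{ass:loss} holds. Lemma~\ref{lem:cert} with $V=1$ gives the limiting error $(1-m)^2+\sigma^2=\nu^2/(1+\nu^2)$.
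\end{proof}

\subsection{Proof of the Main Statement}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:scalar}, an admissible pair with $Q>0$ satisfies
\[
1-2m+Q\ge1-m^2/Q\ge e(\alpha^+).
\]
If $Q=0$, the left side equals $1\ge e(\alpha^+)$. A vector with error at most $1$ has $|\w|\le2$. Part 1 therefore follows from Proposition~\ref{prop:reduce} with $\mathcal D=\{0\le Q\le9,\ 1-2m+Q\le e(\alpha^+)-\eta\}$.

For part 2, choose $\alpha'<\alpha$ and $\nu>0$ with $\sqrt{\alpha'}j(\nu)\ge1$ and $\nu^2/(1+\nu^2)<e(\alpha^-)+\eta$, and apply Proposition~\ref{prop:attain}.
\end{proof}

\appendix
\section{Proofs for the Applications}

Let $p$ be the density of $\mathcal N(0,\Sigma)$ and put $\gamma=(\Sigma-1)/(\Sigma+1)$. Then $\beta=2+2\gamma$ and $I=\int y^2\varphi(y)^2/p(y)\,dy$. We write $\kappa_0=\sqrt{2/\pi}$ and let $N$ be a standard Gaussian. Constants depend only on $\Sigma$, and in Section~\ref{app:neg} they are absolute.

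\subsection{The Convex Threshold}

\begin{lemma}\label{lem:j}
For the channel \eqref{eq:model} and all $\nu>0$,
\[
j^\circ(\nu)\le C\delta(1+\nu),\qquad j(\nu)\le\delta\big[\nu\sqrt I+C(1+\nu)\delta^\gamma\big].
\]
\end{lemma}

\begin{proof}
Averaging $\psi$ over $\xi'$ preserves its monotonicity and its correlations with $S$ and $H$, and does not increase its norm. So we may take $\Delta=0$.

Put $a=(1+\nu^2)^{-1/2}$ and $b=\nu a$. Write $\psi=\psi(Y,U)$ with $U=aS+bH\sim\mathcal N(0,1)$, and assume $\|\psi\|\le1$. Let $k_y$ be the positive measure $-d\psi(y,\cdot)$, and set
\[
v_y^2=\E\psi(y,N)^2,\qquad D_y=-\E[\psi(y,N)N]=\int\varphi\,dk_y,\qquad D=\int p(y)D_y\,dy .
\]
The outliers contribute $(1-\delta)\int p\,v_y^2\,dy$ to $\|\psi\|^2$. Hence $\int p\,v_y^2\,dy\le1/(1-\delta)$ and $0\le D\le\sqrt2$. For an outlier, $\nu S-H$ is independent of $(Y,U)$. Therefore
\begin{equation}\label{eq:split}
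\E[\psi(\nu S-H)]=\delta(\nu M_1+M_2),\qquad\E[\psi S]=\delta M_1-(1-\delta)aD,
\end{equation}
where
\[
M_1=\int y\varphi(y)\,\E\psi(y,ay+bN)\,dy,\qquad M_2=-\int\varphi(y)\,\E[\psi(y,ay+bN)N]\,dy .
\]

\emph{Bound on $M_1$.} By monotonicity, $y\,\E\psi(y,ay+bN)\le y\,\E\psi(y,bN)$. Moreover,
\[
|\E\psi(y,bN)-\E\psi(y,N)|\le\int|\Phi(t/b)-\Phi(t)|\,k_y(dt)\le2aD_y .
\]
For the last inequality, note that the integrand divided by $\varphi(t)$ is at most each of $\sqrt{\pi/2}$, $1/|t|$ and $|t|(1/b-1)$. Use the first if $b<1/2$, and the geometric mean of the other two otherwise. Cauchy--Schwarz and $|y|\varphi(y)\le Cp(y)$ now give
\begin{equation}\label{eq:M1}
M_1\le\sqrt{I/(1-\delta)}+CaD .
\end{equation}

\emph{Bound on $M_2$.} The integrand of $M_2$, including its sign, is $\int\varphi(y)\varphi((t-ay)/b)\,k_y(dt)$. The kernel is symmetric in $(y,t)$, so it is at most $\min\{\varphi(y),\varphi(t)\}$. Also,
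\[
\int\min\{\varphi(y),\varphi(t)\}\,k_y(dt)=-\E\big[\psi(y,N)N\one_{|N|>|y|}\big]\le\min\Big\{D_y,\ Cv_y\sqrt{(1+|y|)\varphi(y)}\Big\}.
\]
Given $P\in(0,1]$, define $y_0\ge0$ by $P=e^{-y_0^2/(2\Sigma)}$. Use the first bound for $|y|\le y_0$, and the second with Cauchy--Schwarz for $|y|>y_0$. This yields
\begin{equation}\label{eq:M2}
M_2\le\frac D{p(y_0)}+C\Big(\int_{|y|>y_0}(1+|y|)\frac{\varphi(y)}{p(y)}\,dy\Big)^{1/2}\le C\Big(\frac DP+P^{(\Sigma-1)/2}\Big).
\end{equation}

Taking $P=1$ shows that $M_1,M_2\le C$, which proves the bound on $j^\circ$. If in addition $\E[\psi S]\ge0$, then \eqref{eq:split} gives $aD\le C\delta$, so $D\le C\delta(1+\nu)$. Then \eqref{eq:M1} gives $M_1\le\sqrt I+C\delta$, and \eqref{eq:M2} with $P=\delta^{2/(\Sigma+1)}$ gives $M_2\le C(1+\nu)\delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
By Lemma~\ref{lem:j}, the inequality $\sqrt\alpha\,j(\nu)\ge1$ forces
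\[
\nu\ge\frac{1-C\sqrt{\alpha\delta^\beta}}{\sqrt\alpha\,\delta\,(\sqrt I+C\delta^\gamma)} .
\]
This proves part 1 and the lower bound in part 2. The upper bound in part 2 is \eqref{eq:avg}, because $\varphi\le\sqrt\Sigma\,p$ gives, for $\Delta=0$,
\[
\|T\|^2=\int\frac{\delta^2y^2\varphi^2}{\delta\varphi+(1-\delta)p}\,dy=(1+O(\delta))\,I\delta^2 .
\]

For part 3, take $P=\delta^{2/(\Sigma+1)}=\delta^{1-\gamma}$ and $y_0$ as above. Then $y_0\ge1$ and $\delta y_0\le CP$. Let $J=[y_0,y_0+1/y_0]$ and $\pi_0=\Pr[S\in J]\asymp P^\Sigma/y_0$. For $A>0$, define
\[
\Ls(y,z)=\one_{y\in J}(z-y)_+-A\sign(y)z,\qquad
\psi_0=\one_{Y\in J}\big(\one_{S>Y}+\one_{S=Y,\,H>0}\big),\qquad\psi=A\sign(Y)-\psi_0 .
\]
Then $-\psi\in\partial_z\Ls(Y,S)$ and $-\E[\psi H]=\delta\pi_0\varphi(0)$. Splitting into inliers and outliers gives
\[
\|\psi_0\|^2\le C\pi_0(\delta+P/y_0)\le C\pi_0^2\delta^{-2\gamma},\qquad\E[\psi_0S]\le C\pi_0(\delta y_0+P)\le C\pi_0P .
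\]
Since $\E[\sign(Y)S]=\delta\kappa_0$, taking $A$ to be a large multiple of $\pi_0\delta^{-\gamma}$ makes $\E[\psi S]>0$. Then $\|\psi\|\le C\pi_0\delta^{-\gamma}$, so $-\E[\psi H]\ge c\delta^{\beta/2}\|\psi\|$. For $\alpha\ge C\delta^{-\beta}$, Lemma~\ref{lem:cert} applies with $m=1$ and $\sigma=V=0$.
\end{proof}

\begin{remark}
No outlier law makes the convex exponent exceed $4$. For $\Delta=0$ and any outlier law independent of $S$, take $\Ls(y,z)=|y-z|-A\sign(y)z$ with $A=2/(\delta\kappa_0)$, and
\[
\psi=A\sign(Y)+\sign(Y-S)-\one_{Y=S}\sign(H).
\]
Then $\E[\psi S]\ge1$, $-\E[\psi H]=\delta\kappa_0$ and $\|\psi\|\le A+1$. Lemma~\ref{lem:cert} gives consistency for $\alpha\ge C\delta^{-4}$, with $C$ absolute.
\end{remark}

\subsection{Recovery with a Negative Penalty}\label{app:neg}

Let $\mathbb P_n$ be the empirical law of the samples and $\mathbb P$ their common law, given $\wt$.

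\begin{lemma}\label{lem:vc}
If $\alpha\ge2$, then with high probability $\|(\mathbb P_n-\mathbb P)[\one_{\mathcal H}(\x,y)\,\x]\|_2\le C/\sqrt\alpha$ for all half-spaces $\mathcal H\subset\R^{d+1}$.
\end{lemma}

\begin{proof}
We use the following maximal inequality \cite{GG,BLM}. For a class of sets of VC dimension at most $V$, each of probability at most $q$,
\[
\E\sup|\mathbb P_n-\mathbb P|\le C\Big[\sqrt{Vq\log(e/q)/n}+V\log(e/q)/n\Big].
\]
Let $\Xi$ be the supremum of $(\mathbb P_n-\mathbb P)[\one_{\mathcal H}\,\x^\top v]$ over $\mathcal H$ and unit vectors $v$, and let $t_0=\sqrt{2\log\alpha}$. Write $\x^\top v$ as $\int_0^{t_0}(\one_{\x^\top v>t}-\one_{\x^\top v<-t})\,dt$ plus a remainder of modulus $(|\x^\top v|-t_0)_+$.

The sets $\mathcal H\cap\{\x^\top v>t\}$ have VC dimension $O(d)$ and probability at most $e^{-t^2/2}$. So the integral contributes at most $C/\sqrt\alpha+Ct_0^3/\alpha\le C'/\sqrt\alpha$ to $\E\Xi$. The remainder contributes at most
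\[
\E\sup_v(\mathbb P_n+\mathbb P)(|\x^\top v|-t_0)_+\le2\E(|N|-t_0)_++C/\sqrt\alpha\le C'/\sqrt\alpha,
\]
by symmetrization and contraction. Finally, the Efron--Stein inequality gives $\operatorname{Var}\Xi\le Cn^{-2}(\E\|\mathbf X\|_{\rm op}^2+n)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Put $\theta=\w/\sqrt d$, $\tilde\theta=\wt/\sqrt d$, $Q=\|\theta\|_2^2$ and $\rho=\|\theta-\tilde\theta\|_2$. We work on the high-probability event where Lemma~\ref{lem:vc} holds and $\|\mathbf X^\top\mathbf X/n-I_d\|_{\rm op}\le C/\sqrt\alpha$.

\emph{Part 1.} The smooth part of the loss has second derivative $2+2(z^2-1)e^{-z^2/2}\ge0$, so the loss is convex. Its population value is
\[
\delta\kappa_0\sqrt{\Delta+\rho^2}+u(Q),\qquad u(Q)=(1-\delta)\kappa_0\sqrt{\Sigma+\Delta+Q}+Q+\frac2{\sqrt{1+Q}},
\]
and $\lambda=-2\alpha u'(1)$. Let $s=\sqrt{(1+Q)/2}$. The last term of $u$ exceeds its tangent at $Q=1$ by $(s-1)^2(s+2)/(\sqrt2s)\ge(s-1)^2/\sqrt2$. For $A\ge1$, the function $\sqrt{A+Q}$ falls below its tangent by
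\[
\frac{(\sqrt{A+Q}-\sqrt{A+1})^2}{2\sqrt{A+1}}\le\frac{(s-1)^2}{\sqrt2}.
\]
Since $(1-\kappa_0)/\sqrt2>1/8$, we get $u(Q)-u(1)-u'(1)(Q-1)\ge(s-1)^2/8$.

The derivative of the loss is $\sign(z-y)+2z-2ze^{-z^2/2}$. Its last term has bounded variation, so it is an integral of indicators of half-lines against a finite signed measure. Lemma~\ref{lem:vc} and the covariance bound show that the empirical and population gradients differ by at most $C(1+\rho)/\sqrt\alpha$ everywhere. Integrating from $\tilde\theta$ to $\theta$, and absorbing the $o(1)$ difference between $n/d$ and $\alpha$, gives
\begin{equation}\label{eq:excess}
\frac dn\big[\mathcal A_d(\w)-\mathcal A_d(\wt)\big]\ge\delta\kappa_0\big(\sqrt{\Delta+\rho^2}-\sqrt\Delta\big)+\frac{(s-1)^2}8-\frac{C\rho(1+\rho)}{\sqrt\alpha}.
\end{equation}
If $\rho\ge6$, then $s-1\ge\rho/3$, and the right side is at least $\rho^2/100$ once $\alpha$ is large enough. So global minimizers exist and have $\rho<6$. At a minimizer with $\rho>0$, \eqref{eq:excess} gives
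\[
\frac{\delta\kappa_0\,\rho}{\rho+2\sqrt\Delta}\le\frac{7C}{\sqrt\alpha}.
\]
When $\alpha\delta^2$ is large enough, this implies $\rho^2\le C'\Delta/(\alpha\delta^2)$.

\emph{Part 2.} On the sphere the outlier part of the population loss is constant and $\rho\le2$. So \eqref{eq:excess} holds with $s=1$, and the same conclusion follows.

\emph{Part 3.} Let $G_t=\mathbb P_n[\sign(\x^\top\theta_t-y)\x]$, and let $\Pi_t$ be the orthogonal projection onto $\theta_t^\perp$. The algorithm is
\[
\theta_{t+1}=\frac{\theta_t-\eta_t\Pi_tG_t}{\|\theta_t-\eta_t\Pi_tG_t\|_2},\qquad\eta_t=\frac{\delta b_t}{32},\qquad b_t^2=3\Big(1-\frac{\delta^2}{256}\Big)^t .
\]
We show by induction that $\rho_t\le b_t$. This holds at $t=0$ by assumption. Up to an error of norm $C/\sqrt\alpha$, the vector $G_t$ equals $\delta\kappa_0(\theta_t-\tilde\theta)/\rho_t$ (read as zero if $\rho_t=0$) plus a multiple of $\theta_t$. Also $\|G_t\|_2\le2$. Since
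\[
\|\Pi_t(\theta_t-\tilde\theta)\|_2^2=\rho_t^2(1-\rho_t^2/4)\ge\rho_t^2/4,
\]
we have $(\theta_t-\tilde\theta)^\top\Pi_tG_t\ge\delta\rho_t/8$. The vector being normalized has norm at least one, so normalization is the projection onto the unit ball. Hence
\[
\rho_{t+1}^2\le\rho_t^2-\eta_t\delta\rho_t/4+4\eta_t^2 .
\]
The right side is convex in $\rho_t\in[0,b_t]$ and is at most $b_{t+1}^2$ at both endpoints.
\end{proof}

\subsection{The Limit of Negative Regularization}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
We first show that $\ell(1,\tau,\tau)<\ell(1,0,0)$ for some $\tau\in(0,1]$. Suppose not. Then every subgradient of the convex function $\tau\mapsto\ell(1,\tau,\tau)$ on $(0,1]$ is non-negative. Lemma~\ref{lem:sub} gives $\psi_\tau\in\cC_\tau$ with
\[
-\sqrt\alpha\,\E[\psi_\tau H]\ge\|\psi_\tau\|.
\]
If $\psi_\tau=0$ along a sequence $\tau\to0$, then by continuity $\ell(1,0,0)=\min_Z\alpha\E\Ls(Y,Z)$. So $S\in\argmin\Ls(Y,\cdot)$ almost surely. For outliers, $S$ is independent of $Y$ and has full support, so $\Ls(y,\cdot)$ is constant for almost every $y$. This was excluded.

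Thus $\psi_\tau\ne0$ for small $\tau$, and $j^\circ(\tau)\ge\alpha^{-1/2}-\tau$. Letting $\tau\to0$ in Lemma~\ref{lem:j} gives $\alpha^{-1/2}\le C\delta$, a contradiction if $c$ is small.

Fix such a $\tau$ and put $2\epsilon=\ell(1,0,0)-\ell(1,\tau,\tau)$. Apply Lemma~\ref{lem:comp}, with zero ridge term and $r=0$, to the convex set $\{m(\w)=1,\ \sigma(\w)\le\tau\}$. Testing the auxiliary problem at $\wt+\tau\g_\perp/|\g_\perp|$ shows that, with high probability, this set contains a point $\w'$ with $\cL(\w')\le\cL(\wt)-\epsilon$. With high probability $\cL$ is also $K'$-Lipschitz on the ball $|\w|\le3$, for a constant $K'=K'(\Ls,\alpha,P_{\rm out})$.

Now suppose $|\w-\wt|\le\eta\le1/2$ and $-\lambda\w\in\partial\cL(\w)$ for some $\lambda\in\R$, the subdifferential being taken for $\ip{\cdot}{\cdot}$. Then $|\lambda|\le2K'$. Since $\ip{\wt}{\w'-\wt}=0$, we have $|\ip{\w}{\w'-\w}|\le3\eta$. Convexity gives
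\[
\cL(\w')\ge\cL(\w)-\lambda\ip{\w}{\w'-\w}\ge\cL(\wt)-7K'\eta .
\]
This is impossible when $\eta<\epsilon/(7K')$.
\end{proof}

\end{document}
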